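# Multi-Token Prediction Learns to Plan at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-token prediction (MTP) helps Transformers on planning tasks where next-token prediction (NTP) struggles. Huang et al. (2026) explained this by a reverse reasoning circuit. Their convergence theorem is asymptotic, covers two layers on a four-edge star, and trains the layers in separate phases. We prove a finite-time, finite-sample theorem for every path length and every distribution of trees satisfying a mild degree condition. Starting from zero, all layers are updated together on one fixed MTP objective with geometric head weights. Polynomially many steps and samples give error $\varepsilon$ on every instance of the same size, and the dependence on $1/\varepsilon$ is polylogarithmic. We also analyze equal head weights on stars and regular trees, with the positional attention fixed. On binary trees of depth $k$, gradient flow then learns in time $O(k^2)$ under MTP and needs time $\Omega(2^{3k/2})$ under NTP.

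## 1 Introduction

To plan, a model must choose its first output according to where later outputs will lead. Path finding isolates this difficulty: given a shuffled edge list, a start and a goal, the first move depends on the whole path. Bachmann & Nagarajan (2024) observed that NTP fails at this task even on star graphs. Predicting several future tokens in parallel, as in MTP (Gloeckle et al., 2024), often removes the failure.

Huang et al. (2026) traced this success to *reverse reasoning*, in which one layer fetches the goal and the next finds its parent. Their Theorem 2 derives the circuit from gradient flow on the 2-path 3-node star. It trains the first layer to its limit, freezes it, and trains the second layer on a different loss. They leave deeper models, general topologies and finite-time rates open.

We address these three questions together, in a model that equals theirs at depth two.

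| | Huang et al., Theorem 2 | Theorem 2 below |
|---|---|---|
| Layers and path length | 2 | any $k\ge2$ |
| Graphs | one star with 4 edges | any distribution satisfying Assumption 1 |
| Training | two phases, with freezing | one weighted objective, all layers at once |
| Time | asymptotic | $\mathrm{poly}(T,\log\frac1\varepsilon)$ steps, for input length $T$ |
| Data | population gradients | polynomially many samples |

If the last layer may be reused, lookahead three suffices for every path length (Corollary 1). We then compare the two objectives along whole trajectories. With the positional attention fixed, equally weighted MTP learns regular trees quickly (Theorem 3), while NTP stays on a long plateau (Theorem 4).

**Technical novelty.** Beyond depth two, a queried node occurs both as a parent and as a child, so matching its label no longer identifies an edge. The answer can also be read from wrong positions. We find a polyhedron of weights on which these false matches cannot stall training, and show that the iterates stay inside it. There, the joint gradient decouples across layers up to a small *relative* error. For equal weights we use a different argument, which shows that no head ever opposes another.

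## 2 Related Work

**Understanding of MTP.** The closest work is Huang et al. (2026), from which we take the encoding, the two-layer model and the idea of gradient decoupling. Zhong et al. (2025) study a shared-head variant of MTP. Bachmann & Nagarajan (2024) suggested that multi-token targets let a model learn the path from the goal backward. Brinkmann et al. (2024) found layer-by-layer backward chaining in trained Transformers. The circuit is therefore known, and our contribution is the training guarantee.

**Theories of Transformers.** Nichani et al. (2024) analyze staged training of a two-layer disentangled Transformer (Friedman et al., 2023). Yang et al. (2025) and Ma & Sojoudi (2026) prove that graph traversal can be learned from chain-of-thought traces, training a single attention layer. Among deep models, Wang et al. (2025) learn permutation composition from a curriculum or a mixture of easy and hard tasks, using an embedding that stores each pointer in one token. Y. Huang et al. (2026) learn parity with a staged curriculum and rounded weights. These results do not cover MTP on a serialized, shuffled graph.

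We borrow two standard tools: reduction by label symmetry, used for example by Ma & Sojoudi (2026), and loss-normalized gradient steps (Nacson et al., 2019; Ji & Telgarsky, 2021).

## 3 Preliminaries

**Notation.** We write $e_i$ for a standard basis vector, $\sigma$ for the softmax, and $J(s)$ for its Jacobian, with entries $s_i\mathbf 1[i=j]-s_is_j$. Distributions are row vectors, and $s(A)=\sum_{j\in A}s_j$. Unmarked norms are Euclidean or Frobenius.

**Training objectives.** A prompt is followed by the tokens $a_k,a_{k-1},\dots,a_1$, indexed backward from the goal $a_1$. The model has $k$ parallel heads. Head $\ell$ outputs a distribution $h_\ell$ and has loss $\mathcal L_\ell=-\mathbb E\log h_\ell(a_\ell)$. The MTP objective is

$$\mathcal L=\sum_{\ell=1}^k\rho^{\ell-1}\mathcal L_\ell,\qquad 0<\rho\le1, \tag{1}$$

and the NTP objective is $\mathcal L_k$. As in the convergence theorem of Huang et al., losses are taken at the last prompt position, where the planning decision is made.

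## 4 Mechanisms of Planning under MTP: Reverse Reasoning at Depth

All proofs are in Appendices A and B.

### 4.1 Problem Setup and Model

**Input encoding.** An *instance* of horizon $k\ge2$ is a directed graph with $M$ ordered edges and a marked path $a_{k+1}\to a_k\to\dots\to a_1$ of distinct nodes. There are no loops or repeated edges, and nodes have distinct labels in $[N]$. The nodes $a_1,\dots,a_k$ have in-degree one, and $a_1$ has out-degree zero. Every root-to-leaf path of length $k$ in a tree qualifies.

The prompt $g=(g_1,\dots,g_T)$ has length $T=2M+2$. The edge in slot $i$ has its parent at position $2i-1$ and its child at position $2i$. The prompt ends with $g_{T-1}=a_1$ and $g_T=a_{k+1}$. Let $Z$ be the matrix with rows $e_{g_j}$, and let $\mathcal C=\{2,4,\dots,2M\}$ be the set of child positions.

**Assumption 1.** The graph and its marked path follow an arbitrary distribution. The labels and the edge order are then drawn uniformly and independently. Put $c_1=1$, and for $\ell\ge2$ let $c_\ell$ be the out-degree of $a_\ell$. Almost surely,

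$$2(c_{\ell-1}+1)c_\ell\le M\qquad(2\le\ell\le k).$$

This covers all stars with $M\ge4$, including that of Huang et al. It also covers complete $c$-ary trees with $c\ge2$ and depth at least three, and all instances with $c_\ell\le\sqrt M/2$ for every $\ell$. It implies $M\ge4$ and $T\ge10$.

**Definition 1 (The $k$-layer model).** Layer 1 is causal Toeplitz attention, with $S_{r,j}\propto e^{w(r-j)}$ for $j\le r$. Put $s_1=S_{T,:}$ and $h_1=s_1Z$. For $2\le\ell\le k$, put

$$s_\ell=\sigma\big(h_{\ell-1}W_0^{(\ell)}Z^\top+s_1W_1^{(\ell)}\big),\qquad h_\ell=s_\ell SZ. \tag{2}$$

The trainable weights are $w\in\mathbb R^T$, $W_0^{(\ell)}\in\mathbb R^{N\times N}$ and $W_1^{(\ell)}\in\mathbb R^{T\times T}$.

This is a disentangled Transformer with block-sparse weights and fixed readouts. Its keys are the input tokens, and its values are the outputs of Layer 1. For $k=2$ it is the model in Theorem 2 of Huang et al. Our $\mathcal L_1$ and $\mathcal L_2$ are then their shallow and deep losses.

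**Lemma 1 (Label symmetry).** Suppose the loss is averaged over relabelings and $W_0^{(\ell)}$ starts at zero. Gradient descent and gradient flow preserve the form $W_0^{(\ell)}=\beta_\ell\Pi$, where $\Pi=I-\mathbf 1\mathbf 1^\top/N$. A step of size $(N-1)\eta$ on $W_0^{(\ell)}$ is a step of size $\eta$ on $\beta_\ell$.

For such weights the loss does not depend on the labels, so the averaging costs nothing. We write $\theta=(w,(\beta_\ell,W_1^{(\ell)})_{\ell\ge2})$ and let $b_\ell$ be row $T-1$ of $W_1^{(\ell)}$.

### 4.2 The Reverse Reasoning Circuit

Let $j_1=T-1$. For $\ell\ge2$, let $j_\ell$ be the child position holding $a_{\ell-1}$, so that $g_{j_\ell-1}=a_\ell$.

**Definition 2.** The model is *$\varepsilon$-accurate* if both conditions hold.

1. **Predecessor pointing:** $S_{r,r-1}\ge1-\varepsilon$ for all $r\ge2$.
2. **Backward chaining:** $s_{\ell,j_\ell}\ge1-\varepsilon$ and $h_\ell(a_\ell)\ge1-\varepsilon$ for all $\ell$, on every instance with $M$ edges and horizon $k$.

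The second condition includes graphs outside the training distribution.

A *decoupled layer* is a layer supplied with perfect inputs. Let $\bar S$ have rows $e_{\max(r-1,1)}$. Put $\bar s_1=s_1$ and $\bar h_1=h_1$. For $\ell\ge2$, put

$$\bar s_\ell=\sigma(x),\qquad x_j=\beta_\ell\mathbf 1[g_j=a_{\ell-1}]+b_{\ell,j},\qquad \bar h_\ell=\bar s_\ell\bar SZ. \tag{3}$$

Let $\mu_\ell$ be the maximum of $1-\bar s_{\ell,j_\ell}$ over all instances.

**Theorem 1 (Errors do not accumulate).** Suppose the entries of $\theta$ are at most $R$ in absolute value and $\mu_\ell\le\mu\le1/(20R)$ for all $\ell$. Then the model is $3\mu$-accurate.

For example, take $w(d)=\gamma\mathbf 1[d=1]$, $\beta_\ell=\gamma$ and $b_\ell=\gamma\mathbf 1_{\mathcal C}$, with all other weights zero. Then $\mu_\ell\le Te^{-\gamma}$, so these weights realize the circuit for large $\gamma$.

### 4.3 Why MTP Finds It

**Training procedure.** Start with all weights at zero. At each step, draw $B$ fresh instances and let $\widehat{\mathcal L}$ be the objective (1) averaged over them and their relabelings. Stop if $\widehat{\mathcal L}\le\varepsilon\rho^k$. Otherwise take one gradient step on $\log\widehat{\mathcal L}$, backpropagating through all layers. The step sizes are $\eta$ for $w$, $(N-1)\eta$ for each $W_0^{(\ell)}$, and $\kappa\eta$ for each $W_1^{(\ell)}$.

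**Theorem 2 (Joint convergence at every depth).** There are absolute constants $C,\Gamma_0$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and $\Gamma=\max\{\Gamma_0,T,\log(1/\varepsilon)\}$. Set

$$\rho=\Gamma^{-C},\qquad\eta=\Gamma^{-3},\qquad\kappa=\Gamma^{-28},\qquad B\ge\Gamma^C\log(2/\delta).$$

Under Assumption 1, with probability at least $1-\delta$, the procedure stops within $\Gamma^{43}$ updates and returns an $\varepsilon$-accurate model. With the population loss in place of $\widehat{\mathcal L}$, this holds deterministically.

The exponents are not optimized. They do not depend on $k$, and the numbers of steps and samples do not depend on $N$. The horizon may be proportional to the input length.

**Corollary 1 (Lookahead three suffices).** Apply Theorem 2 with $k=3$, and extend the resulting model by repeating its third layer. With probability at least $1-\delta$, for every $k'\ge3$, the $k'$-layer extension is $\varepsilon$-accurate for horizon $k'$ and the same $M$.

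### 4.4 Why NTP Lags Behind

We now use equal head weights and plain gradient flow. Fix the positional weights at the example after Theorem 1 and let $\gamma\to\infty$ in those weights only. Then $S=\bar S$, and the deeper layers attend only to child positions. We train all content matrices together from zero, with time scaled as in Lemma 1, so that $\dot\beta$ is the negative gradient in $\beta$.

The graph is a *regular tree*: the root has $d\ge2$ children, every other internal node has $c\ge1$ children, and all leaves have depth $k$. Stars have $c=1$, and binary trees have $c=d=2$.

**Theorem 3 (The heads cooperate).** In this setting, $\partial\mathcal L_m/\partial\beta_\ell\le0$ for all $\ell,m$ whenever $\beta\ge0$. Under gradient flow on $\sum_\ell\mathcal L_\ell$, all heads satisfy $h_\ell(a_\ell)\ge1-\varepsilon$ at every time

$$t\ge16ck\log(4M)+\frac{4c}{\varepsilon}\log\frac M\varepsilon .$$

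**Theorem 4 (The NTP plateau).** In the same setting, let $k\ge4$. Under gradient flow on $\mathcal L_k$, we have $h_k(a_k)\le ec/M$ at every time $t\le(M/c)^{3/2}/36$.

On binary trees, giving the correct first move probability $0.9$ therefore takes time $O(k^2)$ under MTP and $\Omega(2^{3k/2})$ under NTP. Averaging the heads instead of summing them multiplies the MTP time by $k$.

Theorem 4 rests on the size of the NTP gradient. It does not use the sign claim in Theorem 3 of Huang et al., which needs a correction (Remark 1).

## 5 Conclusion

A single weighted MTP objective trains a reverse reasoning circuit of any depth with polynomially many steps and samples. On regular trees with fixed positional attention, equal weights suffice, and the extra heads remove a plateau that NTP must cross.

**Limitations and future work.** Theorem 2 uses a strong discount, which acts as an implicit curriculum. It also uses loss normalization and a smaller step size for the matrices $W_1^{(\ell)}$. We have not proved convergence with equal weights when the positional attention is also trained. Theorem 4 concerns flow time and predicted probability, and says nothing about greedy decoding or other optimizers. Learned readouts, losses at later positions and sequential MTP remain open.

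## A Technical Preliminaries

**Notation summary.** A superscript $g$ denotes a loss on one instance. The decoupled losses are

$$F_\ell^g=-\log\bar h_\ell(a_\ell),\qquad F_\ell=\mathbb EF_\ell^g,\qquad F^g=\sum_\ell\rho^{\ell-1}F_\ell^g,\qquad F=\mathbb EF^g.$$

Put $\zeta=T^{-2}$. Let $\mathcal R$ be the polyhedron defined by the following conditions, the last two for all $\ell\ge2$.

- **(R1)** $w(1)-w(d)\ge-\zeta$ for all $d$.
- **(R2)** $b_{\ell,j}\ge-\zeta$ for $j\in\mathcal C$, and $b_{\ell,j}\le\zeta$ for $j\notin\mathcal C$.
- **(R3)** $\beta_\ell+b_{\ell,i}-b_{\ell,i'}\ge-\zeta$ for distinct $i,i'\in\mathcal C$.

Adding (R3) for $(i,i')$ and $(i',i)$ gives $\beta_\ell\ge-\zeta$. Hence on $\mathcal R$, no logit of a decoupled layer exceeds the logit at $j_\ell$ by more than $3\zeta$. On every instance,

$$\bar h_\ell(a_\ell)\ge\bar s_{\ell,j_\ell}\ge\frac1{2T}. \tag{4}$$

### A.1 Forward-Pass Symmetry

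*Proof of Lemma 1.* At weights of the stated form, the averaged gradient in $W_0^{(\ell)}$ is invariant under conjugation by permutation matrices. It therefore lies in the span of $I$ and $\mathbf 1\mathbf 1^\top$. Its row sums vanish, because adding a constant to a row shifts all logits equally. So it is a multiple of $\Pi$. Its inner product with $\Pi$ is the derivative in $\beta_\ell$, and $\|\Pi\|^2=N-1$. ∎

The content logit at position $j$ is now $\beta_\ell h_{\ell-1}(g_j)$, up to a constant that we drop.

### A.2 Gradient Structure of a Decoupled Layer

Fix $\ell$, and abbreviate $s=\bar s_\ell$, $s^*=s_{j_\ell}$ and $h=\bar h_\ell(a_\ell)$. Let $G$ be the set of positions whose value is $a_\ell$, so that $h=s(G)$. The values are the rows of $Z$ for $\ell=1$, and the rows of $\bar SZ$ otherwise. Let $q$ be $s$ conditioned on $G$. The negative gradient of $F_\ell^g$ in the logits is $q-s$.

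**Lemma 2 (Smoothness).** For all $\theta$ and $g$, we have $\|\nabla F^g\|\le4F^g$. The function $f=\log F$ satisfies $\|\nabla f\|\le4$ and $\nabla^2f\preceq24I$.

*Proof.* The decoupled logits are linear in $\theta$. A unit direction changes them by a vector $v$ with $\|v\|_\infty\le2$. The first two directional derivatives of $F_\ell^g$ are $\langle s-q,v\rangle$ and $\mathrm{Var}_s(v)-\mathrm{Var}_q(v)$. In absolute value these are at most $2\|s-q\|_1$ and $12\|s-q\|_1$. Also $\|s-q\|_1=2(1-h)\le2F_\ell^g$. Sum over $\ell$, average over $g$, and use $\nabla^2f\preceq\nabla^2F/F$. ∎

**Lemma 3 (Layer 1).** On $\mathcal R$, we have $-\partial_{w(1)}F_1\ge F_1/(2T)$, and $-\partial_{w(1)}F_1\ge-\partial_{w(d)}F_1$ for all $d$.

*Proof.* Here $s$ is deterministic. Put $D=\mathbb E[1/h-1]$, so that $F_1\le D\le2T$. Then $-\partial_{w(1)}F_1=s^*D$, and (4) gives the first claim.

For $d\ne1$, position $j=T-d$ lies in $G$ with probability at most $1/M$. Therefore

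$$-\partial_{w(d)}F_1=s_j\,\mathbb E\big[\mathbf 1[j\in G]/h-1\big]\le s_j(D-\tfrac12)\le s_je^{-\zeta}D\le s^*D.$$

The last two steps use $\zeta D\le1/2$ and (R1). ∎

For $\ell\ge2$, write $a=a_{\ell-1}$, $p=a_\ell$ and $A=\{j:g_j=a\}$. Put $X=s(A)$, $Y=1-X$ and $\nu_\ell=\mathbb EY$. Note that $A\cap\mathcal C=\{j_\ell\}$. The set $G$ consists of:

- the position $j_\ell$;
- the child positions of the other $c_\ell-1$ edges leaving $p$;
- the position just after the edge entering $p$;
- position 1, if $g_1=p$.

**Lemma 4 (Deeper layers).** On $\mathcal R$, for $\ell\ge2$:

- **(a)** $-\partial_{\beta_\ell}F_\ell\ge4\nu_\ell/T^3$.
- **(b)** $-\partial_{b_{\ell,j}}F_\ell\ge-\nu_\ell$ for $j\in\mathcal C$, and $-\partial_{b_{\ell,j}}F_\ell\le2T\nu_\ell$ for $j\notin\mathcal C$.
- **(c)** $-\sum_{j\in\mathcal C}\partial_{b_{\ell,j}}F_\ell\ge F_\ell/(2T)-\nu_\ell$.

*Proof.* Condition on the graph and on the slots of the edges incident to $a$, and write $\mathbb E'$ for the conditional expectation. This fixes $A$ and $s$. The remaining $m$ edges are uniformly ordered in the free slots. They include the edge entering $p$ and the other edges leaving $p$.

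Put $n=|A|=c_{\ell-1}+1\ge2$. Assumption 1 gives $m\ge M-n\ge M/2\ge n$. By (R2), every position in $A$ has weight at most $e^{2\zeta}s^*$.

**(a)** Split $y=s(G\setminus A)$ as $y_1+y_2$, where $y_1$ is the part on $\mathcal C$. A given child position belongs to $G\setminus A$ with probability at most $(c_\ell-1)/m$. Thus $\mathbb E'y_1\le2(c_\ell-1)Y/M$.

At most two positions contribute to $y_2$. By (R2), each has weight at most $e^{2\zeta}$ times that of any of the $M-1$ child positions outside $A$. Hence $(M-1)y_2\le2e^{2\zeta}(Y-y_2)$, which gives $y_2\le2e^{2\zeta}Y/(M+1)$.

Now use $X\le ne^{2\zeta}s^*$, $2nc_\ell\le M$ and $M(M+1)\le T^2/4$:

$$\frac{\mathbb E'y}{s^*}\le e^{4\zeta}\Big(\frac{2nc_\ell}{M}-\frac{2n}{M(M+1)}\Big)\frac YX\le e^{4\zeta}(1-16\zeta)\frac YX\le(1-8\zeta)\frac YX.$$

We have $q(A^c)\le y/(s^*+y)$, and the right side is increasing and concave in $y$. Jensen's inequality gives

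$$\mathbb E'[q(A)-s(A)]=Y-\mathbb E'q(A^c)\ge Y-\frac{(1-8\zeta)Y}{1-8\zeta Y}\ge8\zeta XY\ge\frac{4Y}{T^3}.$$

Averaging proves (a).

**(b)** If $j=j_\ell$, then $q_j\ge s_j$. Every other child position lies outside $A$, so $q_j-s_j\ge-Y$. This proves the first bound.

Let $j\notin\mathcal C$. If $j\notin A$, then $q_j\le2TY$ by (4). If $j\in A$, then $j\in G$ requires the edge entering $p$ to occupy slot $(j-1)/2$. This has conditional probability at most $1/m$. In that event,

$$\frac1h=1+\frac{1-h}{h}\le1+\frac{Y+(n-2)e^{2\zeta}s^*}{s^*}\le n+2TY.$$

So $\mathbb E'q_j\le s_j(n+2TY)/m\le s_j+2TY$. Averaging proves the second bound.

**(c)** We have $\sum_{j\in\mathcal C}(q_j-s_j)\ge s^*(1/h-1)-Y\ge F_\ell^g/(2T)-Y$. ∎

**Lemma 5 (No plateau).** On $\mathcal R$, we have $\|\nabla f\|\ge T^{-5}$.

*Proof.* Let $U$ have entry 1 at $w(1)$, entry $T^3$ at each $\beta_\ell$, entry 1 at each $b_{\ell,j}$ with $j\in\mathcal C$, and zeros elsewhere. Lemmas 3 and 4 give $-\langle\nabla F_\ell,U\rangle\ge F_\ell/(2T)$ for every $\ell$. Hence $-\langle\nabla f,U\rangle\ge1/(2T)$. Since $k<T/2$, we have $\|U\|^2\le T^7$. ∎

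**Lemma 6 (The average controls the worst case).** On $\mathcal R$, we have $\mu_\ell\le T^5F_\ell$. Consequently $F^g\le2T^6F$ for every instance $g$.

*Proof.* For $\ell=1$, we have $F_1\ge\mathbb E[1-h]\ge(1-1/M)\mu_1$.

For $\ell\ge2$, take an instance attaining $\mu_\ell$ and put $i=j_\ell$. Some $j\ne i$ has $e^{x_j-x_i}\ge\mu_\ell/T$. If $j\notin A\cup\mathcal C$, replace it by a child position other than $i$. By (R2), this loses at most a factor of two.

For any training graph, we now prescribe the slots of at most three edges. Put $p\to a$ in slot $i/2$.

- If $j\in\mathcal C$, put the edge entering $p$ in slot $j/2$.
- If $j\in A$ and $\ell=2$, then $j=T-1$. Put the edge entering $p$ in a free slot other than $M$.
- If $j\in A$ and $\ell\ge3$, put $a\to a_{\ell-2}$ in slot $(j+1)/2$, which differs from $i/2$. Put the edge entering $p$ in a free slot other than $(j-1)/2$.

These choices are possible because $M\ge4$, and the prescribed event has probability at least $M^{-3}$. On this event the gap $x_j-x_i$ is reproduced and $j\notin G$. So $F_\ell^g\ge s_j\ge\mu_\ell/(4T^2)$ by (4), and $F_\ell\ge\mu_\ell/T^5$.

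The last claim follows from $F_\ell^g\le(1-h)/h\le2T\mu_\ell$. ∎

### A.3 Approximate Gradient Decoupling

For a quantity $Q$ depending on $\theta$, write $\|Q\|_*=\|Q\|+\|\nabla_\theta Q\|$. Call $\theta$ *good* if $\theta\in\mathcal R$ and $\|\theta\|\le\Gamma^{22}$, where $\Gamma\ge T$.

**Lemma 7.** There is an absolute constant $C_0$ such that, for good $\theta$ and $\rho\le\Gamma^{-C_0}$, every instance satisfies

$$\|\mathcal L^g-F^g\|_*\le\Gamma^{C_0}\rho F.$$

*Proof.* We write $K$ for bounds of the form $\Gamma^{O(1)}$, with absolute exponents independent of $\rho$. Deleting the zero columns of $Z$ removes any dependence on $N$. Define

$$I_\ell=\|h_\ell-e_{a_\ell}\|_*+\|S-\bar S\|_*.$$

*Step 1: propagation of errors.* If a distribution has an entry at least $1-\mu$, all entries of its softmax Jacobian are at most $\mu$ in absolute value. Row $T$ of $S$ has the largest normalizer, so $1-S_{r,r-1}\le\mu_1$ for $r\ge2$. Hence

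$$I_1\le K\mu_1,\qquad\|\bar h_\ell-e_{a_\ell}\|_*\le K\mu_\ell.$$

For $\ell\ge2$, equations (2) and (3) have the form

$$h_\ell=\Psi(h_{\ell-1},S,\beta_\ell,W_1^{(\ell)}),\qquad\bar h_\ell=\Psi(e_{a_{\ell-1}},\bar S,\beta_\ell,W_1^{(\ell)}).$$

The first two derivatives of $\Psi$ are bounded by $K$ when its first argument is a distribution and its second is row-stochastic. This is a convex set of arguments. The chain rule and the mean value theorem therefore give

$$\|h_\ell-\bar h_\ell\|_*\le K_1I_{\ell-1} \tag{5}$$

for some $K_1=\Gamma^{O(1)}$. Thus $I_\ell\le K(I_{\ell-1}+\mu_\ell)$.

Put $\Sigma=\sum_\ell\rho^{\ell-1}I_\ell$. Lemma 6 gives $\Sigma\le K\rho\Sigma+KT^5F$. For $C_0$ large we have $K\rho\le1/2$, and so $\Sigma\le KF$ after enlarging $K$.

*Step 2: the losses.* We claim that $\|\mathcal L_\ell^g-F_\ell^g\|_*\le KI_{\ell-1}$ for $\ell\ge2$.

If $K_1I_{\ell-1}\le1/(4T)$, then both $h_\ell(a_\ell)$ and $\bar h_\ell(a_\ell)$ are at least $1/(4T)$ by (4) and (5). The claim follows from (5) and $\|\nabla\bar h_\ell\|\le K$.

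Otherwise, write $h_\ell(a_\ell)$ as the sum of $s_{\ell,j}S_{j,i}$ over pairs $i\le j$ with $g_i=a_\ell$. The logarithm of each term is bounded by $K$, and its gradient is bounded by $K(1+I_{\ell-1})$. The gradient of the logarithm of the sum is a convex combination of these gradients. Hence $\|\mathcal L_\ell^g\|_*+\|F_\ell^g\|_*\le K(1+I_{\ell-1})$. Since $1<4TK_1I_{\ell-1}$, the claim follows.

Finally $\mathcal L_1^g=F_1^g$, so $\|\mathcal L^g-F^g\|_*\le K\rho\Sigma\le K\rho F$. ∎

## B Complete Proofs of the Theorems

### B.1 The Reverse Reasoning Circuit

*Proof of Theorem 1.* We have $S_{r,r-1}\ge1-\mu$ for $r\ge2$, and $h_1(a_1)\ge1-\mu$. Suppose $h_{\ell-1}(a_{\ell-1})\ge1-3\mu$. The true and decoupled logits of layer $\ell$ then differ by at most $3R\mu+2R\mu$. Each attention weight changes by a factor of at most $e^{10R\mu}\le2$. So $s_{\ell,j_\ell}\ge1-2\mu$, and

$$h_\ell(a_\ell)\ge s_{\ell,j_\ell}S_{j_\ell,j_\ell-1}\ge1-3\mu.$$

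Induction on $\ell$ completes the proof. ∎

### B.2 Why MTP Finds It

*Proof of Theorem 2.* Choose $C\ge C_0+45$ large, and then choose $\Gamma_0$ large in terms of $C$. Let $P$ be the diagonal matrix with entries 1 on $w$ and $\beta$, and entries $\kappa$ on the matrices $W_1^{(\ell)}$.

*Step 1: the update is a perturbed gradient step on $f$.* At a good iterate, the vector $(F^g,\nabla F^g)$ has at most $T^3$ coordinates. By Lemmas 2 and 6, each is at most $8T^6F$ in absolute value. Each batch is independent of the current iterate.

Apply Hoeffding's inequality and a union bound. With probability at least $1-\delta$, the batch mean $\widehat F$ of $F^g$ satisfies $\|\widehat F-F\|_*\le\Gamma^{-45}F$ at every good iterate of index at most $\Gamma^{43}$. We work on this event. For the population loss, $\widehat F=F$.

At these iterates, Lemma 7 gives $\|\widehat{\mathcal L}-F\|_*\le2\Gamma^{-45}F$. Hence $F/2\le\widehat{\mathcal L}\le2F$. By Lemmas 1 and 2,

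$$\theta_{t+1}=\theta_t-\eta P\big(\nabla f(\theta_t)+\xi_t\big),\qquad\|\xi_t\|\le\Gamma^{-43}. \tag{6}$$

The initial point is good. Suppose that $n\le\Gamma^{43}$, that $\theta_0,\dots,\theta_n$ are good, and that the procedure stops at none of them. We show that $n+1\le\Gamma^{43}$ and that $\theta_{n+1}$ is good.

*Step 2: time and distance.* Put $\gamma_t=\|P^{1/2}\nabla f(\theta_t)\|$. Lemmas 2 and 5 give $\Gamma^{-19}\le\gamma_t\le4$, so $\|\xi_t\|\le\gamma_t/4$. Step $t$ therefore has length at most $\frac54\eta\gamma_t$. By Lemma 2,

$$f(\theta_{t+1})\le f(\theta_t)-\tfrac34\eta\gamma_t^2+12\big(\tfrac54\eta\gamma_t\big)^2\le f(\theta_t)-\tfrac12\eta\gamma_t^2.$$

We have $F(\theta_0)\le2\log T$ and $F(\theta_n)\ge\varepsilon\rho^k/2$. Since $\log(1/(\varepsilon\rho^k))\le\Gamma+C\Gamma\log\Gamma$,

$$\sum_{t\le n}\eta\gamma_t^2\le2\log\frac{4\log T}{\varepsilon\rho^k}+16\eta\le\Gamma^2.$$

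It follows that $(n+1)\eta\le\Gamma^{40}$, that is, $n+1\le\Gamma^{43}$. By Cauchy–Schwarz,

$$\|\theta_{n+1}\|\le\tfrac54\sqrt{\Gamma^{40}\Gamma^2}\le2\Gamma^{21}. \tag{7}$$

*Step 3: the iterate stays in $\mathcal R$.* Consider a linear functional of $\theta$ whose coefficient vector has norm at most 2. It starts at zero. The terms $\xi_t$ in (6) change it by at most $2\Gamma^{-3}$ in total absolute value. Call the rest of each increment its *drift*.

For (R1), the functional $w(1)-w(d)$ has nonnegative drift by Lemma 3. It stays at least $-2\Gamma^{-3}$.

For (R2), use $\pm b_{\ell,j}+\kappa T^4\beta_\ell$, with the plus sign exactly when $j\in\mathcal C$. By Lemma 4(a) and (b), its drift is at least

$$\frac{\eta\kappa\rho^{\ell-1}}F\,(-2T\nu_\ell+4T\nu_\ell)\ge0.$$

With (7), this gives $\pm b_{\ell,j}\ge-2\Gamma^{-3}-2\kappa T^4\Gamma^{21}\ge-4\Gamma^{-3}$.

For (R3), use $\psi=\beta_\ell+b_{\ell,i}-b_{\ell,i'}$, and suppose $\psi\le0$. The event $j_\ell=i$ has probability $1/M$. On it, $\bar s_{\ell,i'}\ge\bar s_{\ell,i}\ge1/(2T)$, so $\nu_\ell\ge T^{-2}$. Since $|\partial_{b_{\ell,j}}F_\ell|\le1$, the drift of $\psi$ is at least

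$$\frac{\eta\rho^{\ell-1}}F\,(4T^{-5}-2\kappa)\ge0.$$

A single step changes $\psi$ by at most $10\eta$. Starting from the last time at which $\psi\ge0$, we obtain $\psi\ge-12\Gamma^{-3}$.

All three bounds are at least $-\zeta$ when $\Gamma\ge12$. Thus $\theta_{n+1}$ is good.

*Step 4: accuracy.* By induction, the procedure stops at a good iterate within $\Gamma^{43}$ updates. There $F\le2\varepsilon\rho^k$, and Lemma 6 gives

$$\mu_\ell\le T^5\rho^{1-k}F\le2T^5\rho\varepsilon\le2\varepsilon\Gamma^{-40}. \tag{8}$$

Theorem 1 with $R=\Gamma^{22}$ completes the proof. ∎

*Proof of Corollary 1.* A decoupled gap $x_j-x_{j_\ell}$ depends only on the layer's weights, the positions $j$ and $j_\ell$, and whether $j\in A$. By reordering the edges of a training graph, we can reproduce any such gap in layer $\ell\ge2$ of the extension at layer $\min(\ell,3)$ of a horizon-three instance.

Put $\mu=2\varepsilon\Gamma^{-40}$. By (8), each exponentiated gap with $j\neq j_\ell$ is at most $\mu/(1-\mu)\le2\mu$. Every decoupled error of the extension is therefore at most $2T\mu$. Apply Theorem 1, whose hypotheses do not involve the depth. ∎

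### B.3 Why NTP Lags Behind

Identify the child positions with the set $V$ of the $M$ non-root nodes, and restrict each $h_\ell$ to $V$. For $v\in\mathbb R^V$, let $(\mathsf Uv)(u)$ be the sum of $v$ over the children of $u$. Treating vectors as columns, the model becomes

$$h_1=e_{a_1},\qquad s_\ell=\sigma(\beta_\ell h_{\ell-1}),\qquad h_\ell=\mathsf Us_\ell.$$

By symmetry, the losses are the same on all instances. Write $\partial_\ell=\partial/\partial\beta_\ell$. Then

$$\partial_\ell h_\ell=\mathsf UJ(s_\ell)h_{\ell-1},\qquad\partial_\ell h_m=\beta_m\mathsf UJ(s_m)\,\partial_\ell h_{m-1}\quad(m>\ell). \tag{9}$$

*Proof of Theorem 3.* Leaves have height zero, so $a_\ell$ has height $\ell-1$. We use two classes of vectors in $\mathbb R^V$.

- A vector $v$ is *$\ell$-peaked* with level $\pi\ge0$ if $v(a_\ell)\ge\pi$, $v=\pi$ at all other nodes of height at least $\ell-1$, and $v\le\pi$ at all lower nodes.
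- A vector $v$ is *$\ell$-focusing* if $v\le0$ away from $a_\ell$ and $\sum_uv(u)\ge0$.

Let $\mathcal K_\ell$ be the union of the two classes. Every $v\in\mathcal K_\ell$ has $v(a_\ell)\ge0$.

*Step 1: $\mathsf U$ maps $\mathcal K_\ell$ into $\mathcal K_{\ell+1}$ for $\ell<k$.* A peaked vector of level $\pi$ becomes peaked with level $c\pi$. A focusing vector becomes nonpositive away from $a_{\ell+1}$. Its sum does not decrease, because the only entries discarded are the nonpositive ones at the children of the root.

*Step 2: $J(s)$ preserves $\mathcal K_\ell$ when $s$ is an $\ell$-peaked distribution.* Put $\bar v=\langle s,v\rangle$. The vector $J(s)v$ has entries $s(u)(v(u)-\bar v)$, which sum to zero.

If $v$ is peaked with level $\pi\ge\bar v$, then $J(s)v$ is peaked, with level equal to $\pi-\bar v$ times the level of $s$. If $v$ is peaked with level $\pi<\bar v$, then $J(s)v$ is focusing. If $v$ is focusing, then $\bar v\ge s(a_\ell)\sum_uv(u)\ge0$, because $s$ is largest at $a_\ell$. So $J(s)v$ is again focusing.

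*Step 3: monotonicity.* Let $\beta\ge0$. By induction, $s_\ell$ is $(\ell-1)$-peaked and $h_\ell$ is $\ell$-peaked. Equation (9) and Steps 1 and 2 give $\partial_\ell h_m\in\mathcal K_m$ for $m\ge\ell$. For $m<\ell$ the derivative is zero. Hence $\partial_\ell\mathcal L_m\le0$ for all $\ell,m$.

The vector field is thus nonnegative on the orthant $\beta\ge0$. The flow stays in this orthant, and every $\beta_\ell$ is nondecreasing. It exists for all time, since $\|\beta(t)\|^2\le t\sum_\ell\mathcal L_\ell(0)$. Each error $r_\ell=1-h_\ell(a_\ell)$ is nonincreasing, and $\dot\beta_\ell\ge-\partial_\ell\mathcal L_\ell$.

*Step 4: the rate.* Let $\pi$ be the level of $h_{\ell-1}$, and put $\Delta=h_{\ell-1}(a_{\ell-1})-\pi\ge0$. The level is attained at a node other than $a_{\ell-1}$, so $\Delta\ge1-2r_{\ell-1}$.

Let $q$ be $s_\ell$ conditioned on the children of $a_\ell$, and put $q^*=q(a_{\ell-1})\ge1/c$. Then

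$$\langle q,h_{\ell-1}\rangle=\pi+q^*\Delta,\qquad\langle s_\ell,h_{\ell-1}\rangle\le\pi+q^*(1-r_\ell)\Delta.$$

Since $-\partial_\ell\mathcal L_\ell=\langle q-s_\ell,h_{\ell-1}\rangle$, we obtain $\dot\beta_\ell\ge r_\ell\Delta/c$. The softmax also gives $r_\ell\le Me^{-\beta_\ell\Delta}$.

Suppose $r_{\ell-1}\le1/4$ at time $t_0$, so that $\Delta\ge1/2$ from then on. If $r_\ell(t_0+u)>\varepsilon$, then $\beta_\ell(t_0+u)\ge u\varepsilon/(2c)$. It follows that $\varepsilon<Me^{-u\varepsilon/(4c)}$, that is,

$$u<\frac{4c}\varepsilon\log\frac M\varepsilon .$$

Start from $r_1=0$ and apply this bound with $1/4$ in place of $\varepsilon$, one layer at a time. All errors are at most $1/4$ by time $16ck\log(4M)$. One more application, to all layers at once, proves the theorem. ∎

*Proof of Theorem 4.* Put $\omega=ec/M$. Since $k\ge4$ and $d\ge2$, we have $M\ge6c$ and $\omega\le1/2$. Consider the box

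$$|\beta_\ell|\le1\quad(\ell<k),\qquad|\beta_k|\le\omega^{-1/2}.$$

In this box, the logits of each layer $2\le\ell<k$ have range at most one. Hence $\|s_\ell\|_\infty\le e/M$, which gives

$$\|h_\ell\|_\infty\le\omega,\qquad\|\mathsf UJ(s_\ell)v\|_\infty\le2\omega\|v\|_\infty.$$

The logits of layer $k$ then have range at most $\omega^{1/2}$, so $h_k(a_k)\le\omega$ throughout the box.

By (9), $\|\partial_\ell h_{k-1}\|_\infty\le(2\omega)^{k-\ell}\le4\omega^2$ for $\ell\le k-2$. For $\ell=k-1$, the norm is at most $2\omega\|h_{k-2}\|_\infty\le2\omega^2$. The gradient of $\mathcal L_k$ in the last layer's logits has $\ell_1$ norm at most 2. Therefore

$$|\dot\beta_\ell|\le8\omega^{3/2}\quad(\ell<k),\qquad|\dot\beta_k|\le2\omega.$$

The flow cannot leave the box before time $\omega^{-3/2}/8\ge(M/c)^{3/2}/36$. ∎

**Remark 1 (The initial NTP gradient).** Theorem 3 of Huang et al. states that NTP initially decreases $w(1)$ when $T=10$. Its proof moves the reciprocal of the predicted probability outside an expectation, although that probability depends on the edge order. Put

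$$H_j=\sum_{r=j}^{10}\frac1r,\qquad D_j=\frac1{j+1}-\sum_{r=\max(j,2)}^{10}\frac1{r^2}.$$

Under a uniform edge order, the target occupies one of twelve equally likely pairs $(i,j)$, with $i\in\{1,3,5,7\}$, $j\in\{2,4,6,8\}$ and $j\ne i+1$. At zero weights,

$$-\partial_{w(1)}\mathcal L_2=\frac1{12}\sum_{(i,j)}\frac{D_i+D_j}{H_i+H_j}\approx0.008>0.$$

So for shuffled edges, the initial NTP update increases $w(1)$ slightly.
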